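# Randomized Short-Sighted Probabilistic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Short-Sighted Probabilistic Planner (SSiPP) solves a Stochastic Shortest Path Problem (SSP) by repeatedly solving a small neighborhood of the current state, such as the states reachable by a trajectory of probability at least $\rho$. Its performance is known not to be monotone in $\rho$. In this paper, we ask how much the choice of neighborhood can reduce the cost of learning, measured as the worst-case ratio between the regret over all rounds and the total error of the heuristic. We consider SSiPP with all the values computed in a neighborhood stored. If $\rho$ is redrawn from an arbitrary distribution at every replanning, we prove that this ratio is exactly the maximum hazard of the distribution. Every fixed threshold therefore has ratio 1, the same as one-step look-ahead, while a memoryless threshold with mean depth $T$ has ratio $1/T$, which is optimal for that depth. We then consider all local ways of generating neighborhoods that expand $B$ states per replanning in expectation. We prove that the best ratio is $(1+o(1))\ln B/B$ and give a generator that attains it.

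## 1 Introduction

A short-sighted planner solves a small part of a problem, follows the solution until it leaves that part, and plans again. Trevizan and Veloso defined this part first by a depth $t$ [1] and then by a threshold $\rho$ on the probability of trajectories [2]. They also gave conditions on the generator of these subproblems under which their planner, SSiPP, is asymptotically optimal. The conditions do not say which generators learn at a lower cost.

Their results on the triangle tireworld show that the answer is not simply to look further. SSiPP avoids all dead-ends when $\lfloor\log_{0.5}\rho\rfloor$ is odd [2, Theorem 5]. On the largest problems, $\rho=0.5$ solves all 50 rounds, while the larger neighborhoods of $\rho=0.25$ solve about 40. The planner commits to reaching the border of its neighborhood, so it matters where that border falls. We ask whether the border can be placed so that no problem is aligned against it, and how much can be gained by doing so.

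One approach to the cost of learning comes from real-time search, where moves are charged to decreases in the total error of the heuristic [3]. For deterministic problems, look-ahead has been studied extensively [4], and deeper look-ahead is known to be harmful in some cases [5]. For probabilistic problems, Efroni et al. [6] bounded the regret of finite-horizon Real-Time Dynamic Programming by a similar charging argument. In our terms, such arguments give a ratio of at most 1 between regret and total error.

Another approach, and the closest to ours, is that of Efroni, Ghavamzadeh and Mannor [7], who divide the finite-horizon regret bound by about $t$ using $t$-step look-ahead. They charge the regret to the error in every $t$-th time layer. A general SSP has no such layers, the error may be concentrated in them when they exist, and a $t$-step look-ahead may contain exponentially many states.

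Neighborhoods can also be adapted to the current solution. The envelope method of Dean et al. [8] adds the states at which the policy is likely to leave its envelope. LSS-LRTA\* [9] expands a fixed number of states by A\* and updates all of them. We know of no bound for general SSPs in which the ratio decreases with the size of the neighborhood.

In this paper, we compute the ratio exactly for every distribution of $\rho$ (Theorem 5). We also find the best ratio attainable with $B$ expansions, including its leading constant (Corollary 10). Several ingredients have precedents elsewhere. Memoryless radii are used in graph decompositions [10], and averaging over replanning phases is used in online optimization [11]. Hazard rates bound the regret of perturbed bandit algorithms [12]. Spreading effort over all scales at a logarithmic price is the idea behind universal restarts [13].

Section 2 fixes the notation. Section 3 defines randomized thresholds, and Section 4 computes their ratio. Section 5 treats generators with a budget, and Section 6 concludes.

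## 2 Background

An SSP $\langle \mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ has finite sets of states and actions, an initial state $s_0\notin\mathsf G$, terminal goal states $\mathsf G$, transition probabilities $P$ and positive costs $C$. As in the convergence results of [2], we assume that a goal is reachable from every state. Dead-ends are covered if they are given a finite penalty.

The optimal value function is $V^*$. A function $V\ge0$ is *monotone* if it vanishes on $\mathsf G$ and, for all $s\notin \mathsf G$,
$$V(s)\le(\mathcal TV)(s):=\min_a\sum_{s'}P(s'|s,a)\,[C(s,a,s')+V(s')].$$
All heuristics $H$ in this paper are monotone, e.g., $H=0$.

We describe a short-sighted SSP by its *interior* $I\subseteq\mathsf S\setminus\mathsf G$. Execution stops at the first state $z\notin I$, called the *exit*, and pays $V(z)$ there. We write $V^I$ for the optimal value of this problem, with $V^I=V$ outside $I$.

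By [14], $V^I$ is the unique function that equals $V$ outside $I$ and satisfies $V^I=\mathcal TV^I$ on $I$. It is attained by a stationary policy that leaves $I$ in finite expected time from every state. We assume an exact solver whose tie-breaking depends only on the short-sighted SSP. The distribution of the exit under its policy, starting from $s$, is $\mu(\cdot|s,I,V)$.

**Lemma 1.** *Let $U$ and $V$ be monotone and let $I,J\subseteq\mathsf S\setminus\mathsf G$. Then:*

1. *$U(s)-V^I(s)\le\sum_z\mu(z|s,I,V)\,[U(z)-V(z)]$ for all $s\in I$;*
2. *$V^I$ is monotone and $V\le V^I\le V^*$; and*
3. *$V^I\le(V^I)^J\le V^{I\cup J}$.*

*Proof.* Let $c$ be the expected cost incurred by the solver's policy up to the exit $z$. Then $V^I(s)=c+\mathbb E\,V(z)$. Iterating $U\le\mathcal TU$ along this policy gives $U(s)\le c+\mathbb E\,U(z)$, which proves item 1.

Taking $U=V$ gives $V\le V^I$. At non-goal states outside $I$ we then have $V^I=V\le\mathcal TV\le\mathcal TV^I$, so $V^I$ is monotone. Item 1 with interior $\mathsf S\setminus\mathsf G$ shows that every monotone function is at most $V^*$.

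Finally, $(V^I)^J$ is monotone, is at least $V^I$, and equals $V$ outside $I\cup J$. Item 1 with interior $I\cup J$ now gives item 3. $\square$

```
V ← H
for each round do
    s ← s0
    while s ∉ G do
        I ← GENERATE(s, V)            (an interior containing s)
        π ← optimal policy for interior I and exit costs V
        V ← V^I
        execute π from s until it leaves I, and let s be the exit
```

**Algorithm 1:** SSiPP with full updates. One iteration of the while loop is a *call*.

Algorithm 1 differs from SSiPP in [2] in one respect. It stores the values of the whole interior, as in [9], whereas [2] stores only those of the states reachable under $\pi$. Section 4 shows that random thresholds gain nothing without this change.

**Definition 1** (regret ratio). *Let*
$$\mathrm{Regret}=\sum_{k\ge1}\big(\mathbb E[\text{cost of round }k]-V^*(s_0)\big),\qquad \mathrm{Err}=\sum_{s\in\mathsf S}\big(V^*(s)-H(s)\big).$$
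*The regret ratio of a generator on a class of SSPs is the least $\kappa$ such that $\mathrm{Regret}\le\kappa\cdot\mathrm{Err}$ for every SSP in the class and every monotone $H$.*

Conditionally on everything that precedes its first action, a round has expected cost at least $V^*(s_0)$. In lower bounds we may therefore count only some of the rounds.

We number the calls $n=1,2,\dots$ across rounds. Call $n$ starts at $x_n$, replaces $V_{n-1}$ by $V_n$ and exits at $z_n$. We define
$$a_n=V_n(x_n)-V_{n-1}(x_n),\qquad g_n=\|V_n-V_{n-1}\|_1 .$$
Let $\chi_n=0$ if call $n$ is the first of its round and $\chi_n=1$ otherwise. By Lemma 1, $0\le a_n\le g_n$ and $\sum_ng_n\le\mathrm{Err}$. The next lemma is the charging argument of [3, 6] in our setting.

**Lemma 2.** *For every generator, all rounds terminate with probability 1, and*
$$\mathrm{Regret}\le X:=\mathbb E\sum_n\chi_na_n\le\mathrm{Err}.$$

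*Proof.* Given the past and the interior, the expected cost of call $n$ equals the expectation of $V_n(x_n)-V_n(z_n)$. If calls $i,\dots,j$ are the first calls of a round, then
$$\sum_{n=i}^j\big(V_n(x_n)-V_n(z_n)\big)=V_i(s_0)+\sum_{n=i+1}^ja_n-V_j(z_j)\le V^*(s_0)+\sum_{n=i}^j\chi_na_n .$$
Whether a call belongs to the first $k$ rounds is known before it starts. Hence, among the first $N$ calls, those in the first $k$ rounds have total expected cost at most $kV^*(s_0)+X$. Now let $N\to\infty$. Every call costs at least $\min C>0$, so the rounds terminate and the bound follows. $\square$

## 3 Randomized Trajectory-Based Short-Sighted SSPs

Let $P_{\max}(s,x)$ be the largest probability of a single trajectory from $s$ to $x$, with $P_{\max}(s,s)=1$. The $(s,\rho)$-trajectory-based short-sighted SSP of [2] has interior $\{x\notin\mathsf G: P_{\max}(s,x)\ge\rho\}$.

**Definition 2** (randomized threshold). *Given a distribution $\mathcal D$ on $(0,1]$, the $\mathcal D$-generator draws an independent $\rho\sim\mathcal D$ at every call and returns the $(s,\rho)$-trajectory-based short-sighted SSP.*

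How far a threshold reaches depends on the transition probabilities. For $p\in(0,1)$, we call an SSP *$p$-bounded* if every transition between distinct states has probability 0 or at least $p$. For instance, the transitions of the triangle tireworld satisfy this condition with $p=0.5$.

**Definition 3** (maximum hazard). *The maximum hazard of $\mathcal D$ is*
$$h_p(\mathcal D)=\sup_u\ \Pr(\rho>pu\mid\rho\le u),$$
*where $u$ ranges over the values in $(0,1]$ with $\Pr(\rho\le u)>0$.*

In words, given that the neighborhood reaches some state, the hazard is the probability that it fails to reach one transition of probability $p$ further.

It is convenient to take logarithms. Let
$$d(s,x)=\log_pP_{\max}(s,x),\qquad I_r(s)=\{x\notin\mathsf G:d(s,x)\le r\},\qquad R=\log_p\rho .$$
The generator returns $I_R(s)$. The function $d$ satisfies the triangle inequality, and in a $p$-bounded SSP we have $d(x,x')\le1$ whenever $x'$ is a successor of $x$.

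Write $h=h_p(\mathcal D)$, $\theta=1-h$ and $F(y)=\Pr(R\ge y)$, so that $F(y)=1$ for $y\le0$. Definition 3 gives
$$F(y+1)\ge\theta F(y)\quad\text{for all real }y. \tag{1}$$
Since $R$ is finite, $h>0$.

## 4 Regret of Randomized Thresholds

By Lemma 2, regret is paid only for the error that the planner corrects at the state where it stands. We show that this is at most a fraction $h$ of all the error it corrects. Until Theorem 5, we assume a $p$-bounded SSP and $h<1$.

Fix a non-goal state $s$ and a monotone $V$. Write $d(x)=d(s,x)$ and $W_r=V^{I_r(s)}$. Let $Y$ be the finite set of positive finite values that $d$ takes on non-goal states. For $y\in Y$, let $y^-$ be the preceding element of $Y\cup\{0\}$, and let $\delta_y=W_y-W_{y^-}$. By Lemma 1, $\delta_y\ge0$. Moreover, $\delta_y$ vanishes outside $I_y(s)$, and
$$W_r=W_0+\sum_{y\in Y,\ y\le r}\delta_y. \tag{2}$$

For each $y\in Y$, we divide $I_y(s)$ into *shells*, counted inward from the border: state $x$ is in shell $\lceil y-d(x)\rceil$. Thus $s$ is in shell $\lceil y\rceil$. Let $\Delta_{y,j}$ be the maximum of $\delta_y$ on shell $j$, or 0 if that shell is empty.

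**Lemma 3.** *For every $y\in Y$, $\ \Delta_{y,0}\ge\Delta_{y,1}\ge\dots\ge\Delta_{y,\lceil y\rceil}\ge\delta_y(s)$.*

*Proof.* Let $\pi$ be optimal from every state for the interior $I_{y^-}(s)$. At each $x$ in this interior, the action $\pi(x)$ attains the Bellman minimum for $W_{y^-}$ and gives an upper bound on it for $W_y$. Hence
$$\delta_y(x)\le\sum_{x'}P(x'|x,\pi(x))\,\delta_y(x').$$
Start at a state $x$ of shell $j+1$ and follow $\pi$ until it leaves $\{x'\notin\mathsf G:d(x')<y-j\}$. This set is contained in $I_{y^-}(s)$, so $\pi$ leaves it with probability 1. The state $x''$ reached is a goal or satisfies $y-j\le d(x'')<y-j+1$. It therefore lies in shell $j$ or outside $I_y(s)$. Thus $\delta_y(x)\le\mathbb E\,\delta_y(x'')\le\Delta_{y,j}$. $\square$

To link consecutive calls, we use a potential. Let $K$ be an independent integer variable with $\Pr(K\ge k)=\theta^k$ for $k=0,1,\dots$. Define
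$$\psi(x,V)=\mathbb E\big[V^{I_K(x)}(x)\big]-V(x)\ge0$$
for $x\notin\mathsf G$, and $\psi(x,V)=0$ for $x\in\mathsf G$.

**Lemma 4.** *Consider a call at $(s,V)$ with updated values $V'=W_R$ and exit $z$. Let $a=V'(s)-V(s)$ and $g=\|V'-V\|_1$. Then $\mathbb E\,a\ge\psi(s,V)$ and*
$$\mathbb E\,a-\psi(s,V)+\mathbb E\,\psi(z,V')\le\frac h\theta\,\mathbb E[g-a].$$

*Proof.* By (2),
$$\mathbb E\,a-\psi(s,V)=\sum_{y\in Y}\big(F(y)-\theta^{\lceil y\rceil}\big)\,\delta_y(s).$$
Since $F(y-\lceil y\rceil)=1$, each coefficient is a telescoping sum:
$$F(y)-\theta^{\lceil y\rceil}=\sum_{j=0}^{\lceil y\rceil-1}\theta^j\,[F(y-j)-\theta F(y-j-1)].$$
Its terms are nonnegative by (1). This proves the first claim and, with Lemma 3, gives
$$\mathbb E\,a-\psi(s,V)\le\sum_{y\in Y}\sum_{j=0}^{\lceil y\rceil-1}\theta^j\,[F(y-j)-\theta F(y-j-1)]\,\Delta_{y,j}. \tag{3}$$

Next, suppose that $R=r$ and $z\notin\mathsf G$. Then $r<d(z)\le r+1$ and $W_r(z)=W_0(z)=V(z)$. Both $I_r(s)$ and $I_K(z)$ are contained in $I_{d(z)+K}(s)$. Lemma 1(3) and (2) therefore give
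$$\psi(z,W_r)\le\mathbb E\big[W_{d(z)+K}(z)\big]-V(z)=\sum_{y\in Y,\ y\ge d(z)}\theta^{\lceil y-d(z)\rceil}\,\delta_y(z).$$
The term of a given $y$ is present only if $r<y$. In that case $y-j-1\le r<y-j$ for exactly one $j\in\{0,\dots,\lceil y\rceil-1\}$. Then $d(z)<y-j+1$, so the shell of $z$ has index at least $j$. By Lemma 3, the term is at most $\theta^j\Delta_{y,j}$. Averaging over $R$ and $z$,
$$\mathbb E\,\psi(z,V')\le\sum_{y\in Y}\sum_{j=0}^{\lceil y\rceil-1}\theta^j\,[F(y-j-1)-F(y-j)]\,\Delta_{y,j}. \tag{4}$$

In the sum of (3) and (4), the coefficient of $\Delta_{y,j}$ is $h\theta^jF(y-j-1)$. By (1), this is at most $(h/\theta)F(y)$. The shells $0,\dots,\lceil y\rceil-1$ are disjoint and do not contain $s$. Hence the sum is at most
$$\frac h\theta\sum_{y\in Y}F(y)\sum_{x\ne s}\delta_y(x)\le\frac h\theta\,\mathbb E[g-a],$$
where the last step uses (2) and $W_0\ge V$. $\square$

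**Theorem 5.** *For every $p\in(0,1)$ and every distribution $\mathcal D$ on $(0,1]$, the regret ratio of the $\mathcal D$-generator on $p$-bounded SSPs is exactly $h_p(\mathcal D)$. The lower bound holds already for $H=0$.*

*Proof. Upper bound.* If $h=1$, Lemma 2 suffices. Otherwise let $\psi_n=\psi(x_n,V_{n-1})$, so that $\psi(z_n,V_n)=\chi_{n+1}\psi_{n+1}$. Apply Lemma 4 to call $n$, given the past. The difference $\mathbb E\,a-\psi(s,V)$ is nonnegative, so multiplying it by $\chi_n$ preserves the inequality. We obtain
$$\mathbb E[\chi_na_n]-\mathbb E[\chi_n\psi_n]+\mathbb E[\chi_{n+1}\psi_{n+1}]\le\frac h\theta\,\mathbb E[g_n-\chi_na_n].$$
Summing over $n$, with $\chi_1=0$ and $\psi\ge0$, gives $X\le(h/\theta)(\mathrm{Err}-X)$. Thus $\mathrm{Regret}\le X\le h\cdot\mathrm{Err}$.

*Lower bound.* Fix $y\ge0$ with $F(y)>0$, and let $k=\lceil y\rceil$. A *link* of length $l\in(0,1]$ and price $c$ is an action that costs $cp^l$, moves to its target with probability $p^l$, and otherwise stays in place. Crossing it costs $c$ in expectation. We build the following $p$-bounded SSP and take $H=0$.

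- A main path of $k$ links, each of length $y/k$ and price 1, leads from $s_0$ to a state $u$.
- $N$ disjoint decoy paths of $k$ links, each of length $y/k$ and price $1/(2k)$, lead from $s_0$ to states $v_1,\dots,v_N$.
- A link of length 1 and price 1 leads from $u$ to a trap $w$.
- The goal is reached deterministically from $u$ and from each $v_i$ at cost $k+2$, and from $w$ at cost $D$.

If $y=0$, we take $u=s_0$ and omit the paths.

Call a round *short* if its first call draws $R<y$. Consider a short round at whose start some $v_i$ has never been in an interior. After the first call, $v_i$ still has value 0, so $s_0$ has value at most $1/2$ by monotonicity. Entering the main path costs at least 1, so the planner takes a decoy. During this round, at most one of $v_1,\dots,v_N$ enters an interior, and $w$ does not.

Now consider the event that the first round that is not short is among the first $N$ rounds, and that its first call draws $R<y+1$. This event has probability
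$$\big(1-(1-F(y))^N\big)\Pr(R<y+1\mid R\ge y).$$
In that call, $w$ has value 0 and is the only non-goal state outside the interior. Going to $w$ appears to cost $k+1$. A decoy costs $k+5/2$, and reaching the goal directly from $u$ costs $2k+2$ in total. The planner therefore goes to $w$, and the expected cost of the round exceeds $V^*(s_0)$ by at least $D-3/2$.

On the other hand, $\mathrm{Err}\le D+(2k+2)|\mathsf S|$. Letting $D\to\infty$ and then $N\to\infty$ shows that the ratio is at least $\Pr(R<y+1\mid R\ge y)$. The supremum over $y$ is $h$. $\square$

Following the tireworld analysis in [2], we call $m=\lfloor\log_p\rho\rfloor+1$ the *depth* of a threshold.

**Corollary 6.** *On $p$-bounded SSPs:*

1. *Every fixed threshold, and every distribution bounded away from 0, has ratio 1.*
2. *A distribution with finite mean depth $T$ has ratio at least $1/T$, and equality requires $m$ to be geometric.*
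3. *If $\rho=\xi^{1/\lambda}$, with $\xi$ uniform on $(0,1]$ and $\lambda>0$, the ratio is $1-p^\lambda=1/T$. This distribution is thus optimal for its mean depth for all $p$ at once.*

*Proof.* For item 1, choose $u$ in Definition 3 so that $pu$ lies below the support. For item 2, (1) gives $T=\sum_{j\ge0}F(j)\ge\sum_{j\ge0}\theta^j=1/h$, with equality only if $F(j)=\theta^j$ for all $j$. For item 3, $F(y)=p^{\lambda y}$ for $y\ge0$. $\square$

The proof of Theorem 5 also applies to the depth-based short-sighted SSPs of [1] with a random depth $t\ge1$. Take $d$ to be the action-distance and $R=t-1$, and use integer $y$ and deterministic links in the lower bound. The ratio on all SSPs is then exactly $\sup_k\Pr(t=k\mid t\ge k)$.

Full updates are necessary. Suppose that only the states reachable under $\pi$ are updated. Use the SSP above with $D>k+2$ and with $y$ such that $\Pr(y\le R<y+1)>0$. Whenever $w$ is in the interior of a call that starts elsewhere, the policy avoids it, so its value stays 0 until it is visited. Almost surely some round begins with $y\le R<y+1$, so $w$ is eventually visited. The ratio is then at least 1 for every $\mathcal D$.

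## 5 Generators with a Budget

A small hazard can require large neighborhoods. In a binary tree of equally likely outcomes, the expected size of the interior is $\sum_j2^jF(j)\ge\sum_j(2\theta)^j$, summed over the non-goal levels. For $h\le1/2$ this grows without bound with the height of the tree. We therefore turn to arbitrary generators and limit the number of states they inspect.

**Definition 4** (local generator). *Expanding a state reveals its actions, costs and transition probabilities, as well as its successors with their current values and goal status. A local generator is a randomized procedure that, given $(s,V)$, expands $s$ and then any non-goal states revealed so far. It returns an interior that contains $s$ and consists of expanded states, and it keeps no memory between calls. It has budget $B$ if, on every input, it expands at most $B$ states in expectation.*

Let $\kappa^*(B)$ be the infimum of the regret ratios, on all SSPs, of local generators with budget $B$. In this section we make no assumption on the transition probabilities.

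### 5.1 Upper bound

Our generator has two phases (Algorithm 2). It first grows a neighborhood of $s$, adding a state once its accumulated exit probability reaches 1. It then repeatedly samples an exit of the current solution and runs, in advance, a random prefix of the search that the next call would run there. We call each such search a *probe*.

```
FILL(x, W, τ)
    J ← {x}, and every state has level 0
    as time runs continuously from 0 to τ
        raise the level of each non-goal z at rate μ(z | x, J, W)
        when the level of a state reaches 1, add it to J
    return J

GENERATE(s, V)
    I ← FILL(s, V, L)
    draw N from the geometric distribution on {0,1,2,...} with mean Q
    repeat N times
        draw z from μ(· | s, I, V)
        if z ∉ G then
            τ ← min(L, 1/ξ − 1), with ξ uniform on (0,1]
            I ← I ∪ FILL(z, V^I, τ)
    return I
```

**Algorithm 2:** The probing generator, with parameters $L,Q>0$. The rates in FILL change only when $J$ does, so FILL needs at most $|J|$ runs of the solver.

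FILL is deterministic, and a shorter run is a prefix of a longer one. For fixed $x$ and monotone $W$, let $J_t=\mathrm{FILL}(x,W,t)$ and $f(t)=W^{J_t}(x)-W(x)$. By Lemma 1, $f$ is a nonnegative, nondecreasing step function. Define $\varphi(x,W)=f(L)$, and $\varphi(x,W)=0$ for $x\in\mathsf G$.

**Lemma 7.** *We have $|J_\tau|\le1+\tau$. If $U\ge W$ is monotone and $b=U(x)-W(x)$, then*
$$\|U-W\|_1\ge b+\int_0^\tau\big(b-f(t)\big)\,dt .$$

*Proof.* The levels sum to at most $\tau$, and each added state has level 1, which gives the first claim. By Lemma 1(1),
$$b-f(t)\le\sum_z\mu(z|x,J_t,W)\,[U(z)-W(z)].$$
Integrate over $[0,\tau]$. Goals contribute nothing, and $x$ is never an exit. For any other $z$, the integral of $\mu(z|x,J_t,W)$ is its final level, which is at most 1. The integral of the right-hand side is thus at most $\|U-W\|_1-b$. $\square$

**Theorem 8.** *The probing generator is local, has budget $1+L+Q\,(1+\ln(1+L))$, and has regret ratio at most $1/L+1/Q$ on all SSPs.*

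*Proof.* Every state added is an exit from a set of expanded states, so the generator is local. For $0\le t\le L$ we have $\Pr(\tau\ge t)=1/(1+t)$. Hence $\mathbb E\,\tau=\ln(1+L)$, and Lemma 7 gives the budget.

Consider a call at $(s,V)$, with updated values $V'$, exit $z$, $a=V'(s)-V(s)$ and $g=\|V'-V\|_1$. Lemma 7 with $x=s$, $W=V$, $U=V'$ and $\tau=L$ gives $g\ge L\,(a-\varphi(s,V))$. That is,
$$a\le\varphi(s,V)+g/L. \tag{5}$$

Next, consider a probe at a non-goal state $x$ when the interior is $I$, and let $W=V^I$. On $[0,L]$, write $f(t)=\sum_{i:\,t_i\le t}\sigma_i$, with jumps $\sigma_i\ge0$ at times $0=t_0<t_1<\dots\le L$. By Lemma 1(3), $V^{I\cup J_\tau}\ge W^{J_\tau}\ge W$. Lemma 7 with $U=W^{J_\tau}$ then gives
$$\|V^{I\cup J_\tau}-V^I\|_1\ge f(\tau)+\int_0^\tau\big(f(\tau)-f(t)\big)\,dt=\sum_{i:\,t_i\le\tau}(1+t_i)\,\sigma_i .$$
The expectation of the right-hand side over $\tau$ is $\sum_i\sigma_i=\varphi(x,V^I)$.

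Let $I^{(0)}\subseteq I^{(1)}\subseteq\cdots$ be the interiors obtained if the loop runs forever. They are independent of $N$, and the generator returns $I^{(N)}$. Let $\Phi_k$ be the expectation of $\varphi(x,V^{I^{(k)}})$ for $x\sim\mu(\cdot|s,I^{(k)},V)$. We have just shown that iteration $k+1$ raises the sum of the values by at least $\Phi_k$ in expectation.

The real exit $z$ is drawn from $\mu(\cdot|s,I^{(N)},V)$, and the geometric distribution satisfies $\Pr(N>k)=Q\Pr(N=k)$. Therefore
$$\mathbb E\,g\ge\sum_k\Pr(N>k)\,\Phi_k=Q\sum_k\Pr(N=k)\,\Phi_k=Q\,\mathbb E\,\varphi(z,V'). \tag{6}$$
Finally, $\chi_{n+1}\varphi(x_{n+1},V_n)=\varphi(z_n,V_n)$. By (5) and (6),
$$X\le\mathbb E\sum_n\big(\varphi(z_n,V_n)+g_n/L\big)\le(1/Q+1/L)\,\mathrm{Err},$$
and Lemma 2 completes the proof. $\square$

### 5.2 Lower bound

The logarithm in the budget pays for not knowing how far beyond the border an error will be found. No local generator avoids this price.

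**Theorem 9.** *For every integer $\ell\ge1$, every local generator with budget $B$ has regret ratio $\kappa\ge\ln(\ell+1)/(B+\ell)$.*

*Proof.* Take $M$ disjoint corridors $u_{i,1},\dots,u_{i,\ell}$, for $1\le i\le M$. Each corridor state has a single deterministic action of cost 1, which leads to the next state, or to the goal from $u_{i,\ell}$. At $s_0$ there are two actions:

- *safe* reaches the goal at cost $\ell+2$;
- *gamble* costs 1 and leads to a uniformly random $u_{i,1}$.

Let $H$ be the optimal value function of this SSP, so that $H(s_0)=\ell+1$. Let $\alpha_{ij}$ be the probability that the generator expands $u_{i,j}$ on input $(s_0,H)$. Then $\sum_{i,j}\alpha_{ij}\le B$.

Fix $i$ and $j$, and write $\alpha=\alpha_{ij}$. Raise the cost of the action at $u_{i,j}$ by $D>M$. In the new SSP, $H$ is still monotone, $V^*(s_0)=\ell+2$ and $\mathrm{Err}=jD+1$. Moreover, $H$ satisfies the Bellman equation at every non-goal state except $u_{i,j}$. Until $u_{i,j}$ is expanded, the values therefore remain $H$, and the generator behaves as in the original SSP.

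Consider a round that starts before $u_{i,j}$ has been expanded. With probability $1-\alpha$, its first call does not expand that state either. The planner then gambles, and the round has expected excess cost $D/M-1$. With probability $1-1/M$ the gamble leads to another corridor, from which $u_{i,j}$ cannot be revealed, so the next round starts in the same situation. Summing the geometric series,
$$\mathrm{Regret}\ge\frac{(D/M-1)(1-\alpha)}{1-(1-\alpha)(1-1/M)}\ge\frac{(D-M)(1-\alpha)}{1+M\alpha}.$$

Letting $D\to\infty$ gives $\kappa j\,(1+M\alpha_{ij})\ge1-\alpha_{ij}$. We solve for $\alpha_{ij}$ and sum over $i$ and $j$:
$$B\ge\sum_{j=1}^\ell\frac{M(1-\kappa j)}{1+\kappa jM}.$$
This holds for all $M$, so $\kappa>0$. Letting $M\to\infty$ gives
$$B\ge\sum_{j=1}^\ell\Big(\frac1{\kappa j}-1\Big)\ge\frac{\ln(\ell+1)}{\kappa}-\ell. \qquad\square$$

**Corollary 10.** *As $B\to\infty$, $\ \kappa^*(B)=(1+o(1))\,\dfrac{\ln B}{B}$.*

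*Proof.* In Theorem 8, take $L=B/\sqrt{\ln B}$ and $Q=(B-1-L)/(1+\ln(1+L))$. In Theorem 9, take $\ell=\lceil B/\ln B\rceil$. $\square$

In particular, with the zero heuristic and $B$ expected expansions per call, the regret over infinitely many rounds of any SSP is at most $(1+o(1))\,(\ln B/B)\,|\mathsf S|\max_sV^*(s)$.

## 6 Conclusion

In this paper, we determined how much the generator of short-sighted SSPs can reduce the worst-case regret of SSiPP with full updates, relative to the error of its heuristic. For trajectory-based and depth-based generators, the ratio is exactly the maximum hazard of the horizon. A fixed horizon therefore gains nothing, and a memoryless one gains a factor equal to its mean depth. For local generators with budget $B$, the best ratio is asymptotic to $\ln B/B$.

These are worst-case results, and we have not evaluated the generators empirically. The lower bounds use one very expensive action, and Theorem 9 also uses an action with many outcomes. The budget counts expected expansions rather than solver time. We leave open the best ratio under a strict limit on expansions, and whether memory between calls can remove the logarithm.
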